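# The de Almeida–Thouless line and the zero-temperature dynamics of extremely diluted symmetric $Q=\infty$ neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-temperature asynchronous dynamics of the extremely diluted symmetric $Q=\infty$ network with uniform patterns, loading $\alpha$ and gain parameter $b$, started from a non-zero random cue. Size, connectivity and time go to infinity, in this order. We prove that either the local-field distribution converges to a replica-symmetric solution with positive replicon eigenvalue, or the fraction of unsaturated neurons converges to the marginally stable value $b^2/\alpha$. For $b\le\sqrt\alpha$, the second case always occurs on and above the de Almeida–Thouless line, so the predicted 2-Ising-like region is absent from the dynamics. Everywhere in the retrieval region below the line, a slowly withdrawn stimulus leads to the replica-symmetric retrieval state. For a cue with positive overlap, small enough $\alpha$ and $b\le\sqrt\alpha$, no stimulus is needed and the free dynamics changes its behaviour exactly at the line.

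## 1. Introduction

In a symmetric network, however diluted, the local field of a neuron depends on the history of that neuron. Bollé, Jongen and Shim [2] obtained fixed-point equations from the parallel dynamics by assuming that the field eventually reduces to a signal, a Gaussian noise and a term proportional to the present state, as in the signal-to-noise analysis of [3]. Bollé, Carlucci and Shim [1] found the same equations from replica-symmetric (RS) thermodynamics. They conjectured that replica symmetry amounts to this simplification of the noise.

For $Q=\infty$ they also found that part of the zero-temperature retrieval region is stable against replica-symmetry breaking. This part is bounded by a de Almeida–Thouless (AT) line. At small $b$ their equations predict a 2-Ising-like region in which all neurons are saturated.

This raises two questions. When does the true dynamics acquire the simple noise structure? What does it do otherwise?

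We address both for the asynchronous dynamics of [1], with $Q=\infty$, uniform patterns and $T=0$, taking the long-time limit last. Only two outcomes are possible. Either the simple structure appears, with RS parameters that satisfy the AT condition strictly, or the fraction of unsaturated neurons tends to $b^2/\alpha$ (Theorem 1). The AT line is the exact boundary of the region where the stable RS retrieval state can be reached with a transient stimulus. Beyond it, for $b\le\sqrt\alpha$, the value $b^2/\alpha$ is always selected (Theorem 2). At small loading the same boundary governs recall from a cue alone (Theorem 3).

That glassy relaxation selects marginally stable states is a long-standing physical expectation [4, 5]. An analogous count of surviving species was predicted for ecosystems in [6]. The closest rigorous results concern Langevin dynamics in spherical spin glasses. Sellke [7] determined the threshold energy of pure models. Huang and Sellke [8] showed that strictly stable minima are not found in zero field, and left the case of a weak field open. On the RS side, the AT line is known to govern Bolthausen's iteration [9] and the Ising free energy [10], and [11] derives RS formulas from Langevin dynamics when it converges to the Gibbs measure. Here there is a signal, no thermal noise and, for $b<\sqrt\alpha$, no convexity.

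Several ideas are borrowed. Following a minimum as the disorder changes, with separate control of outlying eigenvalues, comes from [8, 12, 13]. The Gaussian comparison in section 3 is used as in [14]. Section 4.3 adapts the Bray–Moore count of metastable states [15].

Section 2 defines the model and collects basic estimates. Section 3 analyses the RS equations. The theorems are stated and proved in section 4, and section 5 contains concluding remarks. The appendix treats the limit of large connectivity.

## 2. The model

The $N$ neurons take values $\sigma_i\in[-1,1]$. The $p=\lfloor\alpha c\rfloor$ patterns have independent entries, uniform on $[-1,1]$, and
$$J_{ij}=\frac{3c_{ij}}{c}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu .$$
Here $c_{ii}=0$, and the $c_{ij}=c_{ji}$ are independent Bernoulli variables of mean $c/N$. We write $\xi=\xi^1$.

Each neuron has a Poisson clock of rate one. When it rings, $\sigma_i$ is replaced by $g(h_i)$, where
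$$h=J\sigma+\theta(t)\xi,\qquad g(x)=\mathrm{cl}(x/2b),\qquad \mathrm{cl}(x)=\max(-1,\min(1,x)).$$
The stimulus $\theta(t)\ge0$ is a right-continuous step function with finitely many steps. The dynamics of [1] has $\theta\equiv0$. The *cue* $\sigma(0)$ is such that the pairs $(\xi_i,\sigma_i(0))$ are i.i.d., independent of everything else, with $E\sigma_i(0)^2>0$.

For a law of the triple $(\xi,\sigma,J\sigma)$ at one site and a value of $\theta$, put
$$m=3E\xi\sigma,\qquad q=E\sigma^2,\qquad a=\Pr(|h|<2b),\qquad \rho^2=E(g(h)-\sigma)^2,$$
$$e=-\tfrac12E[\sigma\,J\sigma]-\tfrac13\theta m+bq .$$
Thus $a$ is the fraction of unsaturated neurons and $e$ is the energy. A *fixed-point law* is one with $\rho=0$. Throughout,
$$a_*=b^2/\alpha .$$

The *Gaussian network* has the same dynamics with $J=K+3\xi\xi^T/N$. Here $K$ is an independent GOE matrix with off-diagonal variance $\alpha/N$. We write $\langle u,v\rangle=u\cdot v/N$ and $\|v\|^2=\langle v,v\rangle$, and tr is the trace divided by $N$. Single bars denote the Euclidean norm, the operator norm or the cardinality. Constants $C$ depend only on $\alpha$ and $b$ unless indicated, and w.h.p. means with probability tending to one.

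Call a law with uniform $\xi$ *realizable* if it is the limit in probability, along some sequence $N\to\infty$, of the empirical laws of $(\xi,\sigma(K),J\sigma(K))$. Here $\xi\in[-1,1]^N$ is deterministic, $\sigma(K)\in[-1,1]^N$, and
$$\|\sigma(K)-\sigma(K')\|\le\Lambda|K-K'|$$
for some $\Lambda$ independent of $N$. A weak limit of realizable laws, with no bound on their constants $\Lambda$, is *accessible*. Since $E(J\sigma)^2\le C$, the accessible laws form a compact set on which $m,q,\rho,e$ are continuous.

**Lemma 1.** *For each $t$, the empirical law of $(\xi,\sigma(t),J\sigma(t))$ converges in probability to a deterministic law $P_t$ as $N\to\infty$ and then $c\to\infty$. The Gaussian network has the same limit. The law $P_t$ is accessible, and $\rho(t)>0$.*

The proof is in the appendix. From now on we work with the Gaussian network. W.h.p. $|K|\le2\sqrt\alpha+o(1)$, $|J|\le C$ and $\max|J_{ij}|\le N^{-1/2}\log N$. Expectations are restricted to such events when needed. Let $\nu_a$ be the semicircle law on $[-2\sqrt{\alpha a},2\sqrt{\alpha a}]$.

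**Lemma 2.** *Fix $\theta$, a Lipschitz function $f$ and $\gamma,s>0$. There are $k=k(\gamma)$, $c_0=c_0(s)>0$ and $\delta=\delta(s)>0$ such that the following hold w.h.p.*

*(a) For all sets $A$ of sites, $\sum_{i\in A}|f(K_{AA})_{ii}-\int f\,d\nu_{|A|/N}|\le\gamma N$. The same holds for $J$.*

*(b) For all $A$ and all Euclidean orthonormal $v_1,\dots,v_k$ supported on $A$, $k^{-1}\sum_l v_l\cdot Jv_l\le2\sqrt{\alpha|A|/N}+\gamma$.*

*(c) For every vector $r$, fewer than $sN$ sites $i$ have $\sum_jJ_{ij}^2r_j^2<c_0\|r\|^2$.*

*(d) Every configuration with $\|g(h)-\sigma\|\le\delta$ has fewer than $sN$ sites with $||h_i|-2b|\le\delta$.*

*Proof.* (a) For $B\subset A$, the sum $\sum_{i\in B}f(K_{AA})_{ii}$ is an $O(1)$-Lipschitz function of standard Gaussians. By exchangeability and Wigner's theorem its mean is $|B|\int f\,d\nu_{|A|/N}+o(N)$. Deviations of order $N$ have probability exponentially small in $N^2$, and there are at most $4^N$ pairs $(A,B)$. The matrix $J-K$ has bounded Hilbert–Schmidt norm and does not affect the result.

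(b) The sum of the $k$ largest eigenvalues of $K_{AA}$ has mean at most $2k\sqrt{\alpha|A|/N}$ and Lipschitz constant $\sqrt{2\alpha k/N}$. It exceeds its mean by $k\gamma/2$ with probability at most $\exp(-k\gamma^2N/16\alpha)$. For large $k$ this beats the $2^N$ choices of $A$. The rank-one term adds at most $3$ to the sum.

(c) For small $c_0$, every column has fewer than $sN/2$ entries with $J_{ij}^2<2c_0/N$. So the average of $\sum_jJ_{ij}^2r_j^2$ over any set of at least $sN$ rows is at least $c_0\|r\|^2$.

(d) Suppose the set $S$ of such sites has $|S|\ge sN$, and let $F=\{i:|h_i|<2b-\delta\}$. Define $\tau_i$ by rounding $g(h_i)$ to a grid of mesh $\delta$ on $F$, and by $\tau_i=\mathrm{sign}\,h_i$ elsewhere. Then
$$\|1_{F\cup S}(J\tau+\theta\xi-2b\tau)\|\le C\delta .$$
For fixed $\tau$, the Gaussian vector $K\tau$ has covariance at least $\alpha s$ times the identity. So this event has probability at most $C_s^N\delta^{|F|+|S|}$. Given $F$ and $S$ there are at most $C^N\delta^{-|F|}$ vectors $\tau$. The total probability is at most $C_s^N\delta^{sN}$, which vanishes for small $\delta$. ∎

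By (a), the bulk spectrum of the Hessian $2b-J_{AA}$ on the unsaturated neurons starts at $2b-2\sqrt{\alpha a}$. Hence $a=a_*$ is the condition of marginal stability. By (d), accessible fixed-point laws have no mass at $|h|=2b$, so $a$ is continuous at such laws.

Let $r=g(h)-\sigma$, and let $\theta$ be constant on $[t,t']$. Neuron $i$ jumps by $r_i$ at rate one. Separating drift and martingale gives
$$E\|\sigma(t')-\sigma(t)\|^2\le2(1+t'-t)\int_t^{t'}E\|r\|^2 . \tag{1}$$
In particular $P_t$ is continuous in $t$. Since $r$ is Lipschitz in $\sigma$, (1) and Gronwall's inequality give $E\|r(t')-r(t)\|^2\le C(t'-t)E\|r(t)\|^2$ for $t'\le t+1$. Iterating over short intervals,
$$C^{-1}\rho(t)\le\rho(t')\le C\rho(t)\qquad(t\le t'\le t+2). \tag{2}$$
An update minimizes $-h_is+bs^2$ over $s\in[-1,1]$, so it lowers the total energy by at least $(b-|J_{ii}|/2)r_i^2$. Therefore
$$e(t')+b\int_t^{t'}\rho^2\le e(t). \tag{3}$$
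By (2) and (3), $\rho(t)\to0$. Every limit point of $P_t$ is thus an accessible fixed-point law.

## 3. Replica-symmetric mean-field theory

Let $z$ be a standard Gaussian independent of $\xi$. An RS solution in the field $H$ is given by
$$X=H\xi+\sqrt{\alpha q}\,z,\qquad\sigma=\mathrm{cl}(X/w),\qquad h=X+\alpha\chi\sigma,$$
$$q=E\sigma^2,\qquad\chi=\frac{\Pr(|X|<w)}{w},\qquad w=2b-\alpha\chi>0. \tag{4}$$
Write $M(H)=3E\xi\sigma$. The solution defines an *RS law* for the stimulus $\theta$ if $H=M(H)+\theta$. For $\theta=0$ these are the zero-temperature $Q=\infty$ equations of [1], with $w=2\tilde b$.

The replicon eigenvalue is $\lambda_R=1-\alpha\chi/w$. We call a solution *stable* if $\lambda_R>0$, that is, if $w>b$. Note that
$$\alpha a=w(2b-w). \tag{5}$$
So every RS law with $\lambda_R\ne0$ has $a<a_*$.

**Lemma 3.** *There is a finite $H_c\ge0$ such that a stable solution in a field $H>0$ exists exactly when $H>H_c$. It is unique and continuous in $H$. The ratio $M(H)/H$ is strictly decreasing and exceeds $\chi$. For $H=0$, a solution with $w\ge b$ has $q=0$ and requires $b\ge\sqrt\alpha$, with strict inequality if it is stable.*

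*Proof.* The variable $X$ is a sum of independent symmetric log-concave variables. Hence $|X|$ increases stochastically with $H$ and with $q$. For fixed $H,w>0$,
$$E\sigma^2/q=E\min\{(H\xi/\sqrt q+\sqrt\alpha z)^2/w^2,\ 1/q\}$$
decreases strictly from $\infty$ to $0$ as $q$ grows. This determines $q(H,w)$, which increases with $H$ and decreases with $w$.

The resulting $a(H,w)=\Pr(|X|<w)$ decreases with $H$, to zero, and increases with $w$. The right side of (5) decreases from $b^2$ to $0$ on $[b,2b]$. So a stable solution exists, and is unique, exactly when $a(H,b)<a_*$. It is continuous in $H$, with $w$ increasing and $a$ decreasing.

Next we show that $q$ increases with $H$. Let $y_\pi(u)$ be the $\pi$-quantile of $|u\xi+z|$. Then $\partial_uy_\pi=v(y_\pi)$, where $v(y)=E[\xi\mid u\xi+z=y]$.

The GHS inequality [16] says that the mean of the measure proportional to $e^{yx-V(x)}dx$ is concave in $y\ge0$ when $V$ is even and $V'$ is convex on $[0,\infty)$. Taking $V=u^2x^2/2+x^{2n}$ and $n\to\infty$ shows that $v$ is concave on $[0,\infty)$. Hence $v(y)/y$ is non-increasing. For $u'>u$, the ratio $y_\pi(u')/y_\pi(u)$ is therefore non-increasing in $\pi$.

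Suppose $H'>H$ and $q'\le q$. Then $u=H/\sqrt{\alpha q}$ satisfies $u'>u$, while $a'<a$. The quantile comparison gives $\Pr(|X'|<tw')<\Pr(|X|<tw)$ for all $0<t\le1$. Since $q=\int_0^12t\Pr(|X|\ge tw)\,dt$, we get $q'>q$, a contradiction.

Integration by parts in $\xi$ gives
$$M(H)/H=\Pr(|H\xi'+\sqrt{\alpha q}\,z|<w)/w, \tag{6}$$
where $\xi'$ has density $\frac34(1-x^2)$ on $[-1,1]$. The right side decreases in each of $H,q,w$. It exceeds $\chi$ because $|\xi'|$ is stochastically smaller than $|\xi|$.

Finally let $H=0$ and $w\ge b$. If $q>0$, the Gaussian Poincaré inequality, which is strict here, gives $q<\alpha qa/w^2\le q$. So $q=0$ and $a=1$, and (5) gives the condition on $b$. ∎

Let $\mathcal R$ be the set of $(\alpha,b)$ for which a stable RS law with $m>0$ exists at $\theta=0$. This is the part of the retrieval region below the AT line in figure 5 of [1].

In $\mathcal R$, Lemma 3 shows that $M(H)/H+\theta/H=1$ has a unique root $H_\theta>H_c$ for each $\theta\ge0$, continuous in $\theta$. Call the corresponding law $P^\theta$. At $\theta=0$ the only stable RS laws are $P^0$ and its mirror image (in $\mathcal R$) and the zero state (for $b>\sqrt\alpha$).

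**Lemma 4.** $\{\alpha\le b<\sqrt\alpha\}\subset\mathcal R\subset\{\alpha<1,\ b>2\alpha/3\}$.

*Proof.* If $b<\sqrt\alpha$, then $H_c>0$, since otherwise the limit $H\downarrow0$ would contradict Lemma 3. At $H_c$ we have $w=b$ and $M/H>\chi=b/\alpha$. As $M/H\to0$ for large $H$, the first inclusion follows.

Now take $(\alpha,b)\in\mathcal R$ and put $\bar g(y)=E\,\mathrm{cl}((y+\sqrt{\alpha q}z)/w)$. This function is odd, increasing, and concave for $y\ge0$. By (6), $\bar g'(0)>1$. Also
$$q\ge E\,\mathrm{cl}(\sqrt{\alpha q}z/w)^2\ge\alpha q\,\bar g'(0)^2,$$
so $\alpha<1$. Moreover
$$\chi=\bar g(m)/m,\qquad\bar g(m)\le m=3\int_0^1x\,\bar g(mx)\,dx\le\tfrac32\bar g(m). \tag{7}$$
Hence $2/3\le\chi\le1$, and $b>\alpha\chi\ge2\alpha/3$. ∎

Relations (7) also hold for sign neurons. So the 2-Ising-like region $b\le\alpha\chi/2$ of [1], where $\alpha\le2/\pi$, lies inside $\{b\le\alpha/2,\ b<\sqrt\alpha\}$.

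Let $F_w(x)=\max_{|s|\le1}(xs-ws^2/2)$. For $H>H_c$ define, with the stable solution,
$$\Phi(H)=EF_w(X)-(b-w/2)q,\qquad U_\theta(H)=\Phi(H)-(H-\theta)^2/6 .$$

**Lemma 5.** *If $m(t)+\theta>H_c$, then $e(t)\ge-U_\theta(m(t)+\theta)$. In $\mathcal R$, the function $U_\theta$ has a strict maximum at $H_\theta$, and $P^\theta$ has energy $-U_\theta(H_\theta)$.*

*Proof.* Compare the Gaussian processes $\frac12\langle\sigma,K\sigma\rangle$ and $\sqrt\alpha\|\sigma\|\langle z,\sigma\rangle$, where $z$ is now a standard Gaussian vector. The increment variance of the second exceeds that of the first by
$$\frac\alpha{2N}\Big[(\|\sigma\|^2-\|\sigma'\|^2)^2+2(\|\sigma\|\|\sigma'\|-\langle\sigma,\sigma'\rangle)^2\Big].$$
By the Sudakov–Fernique inequality and concentration, w.h.p.
$$\max_\sigma\Big[\tfrac12\langle\sigma,K\sigma\rangle+H\langle\xi,\sigma\rangle-b\|\sigma\|^2\Big]\le\max_{0\le q'\le1}\Big[EF_w(H\xi+\sqrt{\alpha q'}z)-(b-\tfrac w2)q'\Big]+o(1).$$
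The $q'$-derivative of the last bracket is $\frac\alpha2[\Pr(|H\xi+\sqrt{\alpha q'}z|<w)/w-\chi]$. It decreases and vanishes at $q'=q$, so the maximum is $\Phi(H)$. Taking $H=m(t)+\theta$ gives the bound.

The same bracket is convex in $w$, and (4) is its saddle point. Hence $\Phi'=M/3$ and $U_\theta'=(M+\theta-H)/3$. By Lemma 3 this changes sign only at $H_\theta$, from positive to negative. Gaussian integration by parts gives $\Phi=HM/3+\alpha\chi q-bq$ and $E[\sigma(h-H\xi)]=2\alpha\chi q$. These yield the last statement. ∎

## 4. Dynamical and retrieval properties

**Theorem 1.** *Let $\alpha,b>0$. For every cue and every stimulus that vanishes after a finite time, exactly one of the following holds as $t\to\infty$.*

*(RS) $P_t$ converges to a stable RS law.*

*(M) $a(t)\to b^2/\alpha$.*

By (5), an RS law with $\lambda_R<0$ is never a limit point of the dynamics.

**Theorem 2.** *(i) If $b\le\sqrt\alpha$ and $(\alpha,b)\notin\mathcal R$, then (M) holds for every cue and every stimulus that vanishes after a finite time. This covers all $b\le\sqrt\alpha$ with $\alpha\ge1$ or $b\le2\alpha/3$, and hence the whole 2-Ising-like region.*

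*(ii) If $(\alpha,b)\in\mathcal R$, then for every cue there is a non-increasing stimulus, vanishing after a finite time, for which $P_t\to P^0$.*

**Theorem 3.** *For each $m_0>0$ there is $\alpha_0>0$ with the following property. Let $\alpha<\alpha_0$, $b\le\sqrt\alpha$, $m(0)\ge m_0$ and $\theta\equiv0$. Then $P_t\to P^0$ if $(\alpha,b)\in\mathcal R$, and $a(t)\to b^2/\alpha$ otherwise.*

We examine the three possible positions of $a$ relative to $a_*$ in turn.

### 4.1. $a>b^2/\alpha$

There is no thermal noise to push the network away from a saddle. The random order of updates does this instead, because it creates fluctuations of the same size as the residual $r$.

**Proposition 1.** $\limsup_{t\to\infty}a(t)\le a_*$.

*Proof.* Consider times after the last step of $\theta$. Take $s,\delta$ as in Lemma 2(d). If $\rho(t)<\delta$, Markov's inequality gives
$$a(t')\ge a(t)-s-C\delta^{-2}\limsup_NE\|\sigma(t')-\sigma(t)\|^2 . \tag{8}$$

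We claim that for each $\varepsilon>0$ there are $\tau,\rho_0>0$ such that, if $\rho(t)\le\rho_0$ and $a(t)\ge a_*+\varepsilon$, then $\rho$ reaches $2\rho(t)$ by time $t+\tau$.

The claim implies the proposition. Suppose $a(t_0)\ge a_*+2\varepsilon$ at a late time $t_0$, and follow the successive first doubling times of $\rho$. By (1), the displacements between them are bounded by a geometric series with sum at most $C_\tau\sup_{t\ge t_0}\rho(t)$. This is small, so (8) keeps $a\ge a_*+\varepsilon$ and the doubling never stops. As $\rho(t_0)>0$, this is impossible.

To prove the claim, write $\rho=\rho(t)$ and suppose that $\rho(\cdot)\le2\rho$ on $[t,t+\tau]$. By (1),
$$\limsup_NE\|\sigma(t+\tau)-\sigma(t)\|^2\le8\tau(1+\tau)\rho^2 . \tag{9}$$
Let $r_j(u)R_j(u)$ be the change in $E[\sigma_j(t+\tau)\mid J,\xi,\sigma(u)]$ caused by updating $j$ at time $u$. This conditional expectation is a martingale in $u$. Keeping only the jumps due to $j$ in its quadratic variation gives
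$$E\|\sigma(t+\tau)-\sigma(t)\|^2\ge\int_{t+1}^{t+2}\frac1N\sum_jE\big[r_j(u)^2R_j(u)^2\big]\,du . \tag{10}$$
Fix $u\in[t+1,t+2]$ and put $A=\{j:|h_j(u)|<2b\}$. For small $\rho$, (8) gives $|A|\ge(a_*+\varepsilon/2)N$ w.h.p.

*The residual is spread over many sites.* Let $\eta>0$ be small, and let $B_l$ indicate a ring of $l$ in $[u-\eta,u]$. Then
$$\sigma_l(u)-\sigma_l(u-\eta)=B_l\,r_l(u-\eta)+\omega_l .$$
Bounding $\omega_l^2$ by a sum over the rings of $l$, we find
$$E\|\omega\|^2\le C\int_{u-\eta}^uE\|h(u')-h(u-\eta)\|^2du'\le C\eta^2\rho^2+o(1).$$
The quantity $y_j=h_j(u)-2b\sigma_j(u)$ is a sum of three terms:

- a term determined by $B_j$ and the past up to $u-\eta$;
- the sum $\sum_{l\ne j}J_{jl}r_l(u-\eta)B_l$;
- the error $((J-2b)\omega)_j$.

By (2) and Lemma 2(c), the second term has conditional variance at least $C^{-1}\eta\rho^2$ for all but $a_*N/8$ sites. Its summands are conditionally independent and uniformly $o(1)$. Apply the Berry–Esseen theorem to it and Markov's inequality to the third term. For $\beta>0$, the expected fraction of sites with $|y_j|<\beta\sqrt\eta\,\rho$ is then at most
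$$a_*/8+C\beta+C\eta/\beta^2+o(1).$$
Choose $\beta$ and then $\eta$ to make this less than $a_*/2$. On $A$ we have $r_j(u)=y_j/2b$. So an expected fraction at least $a_*/2$ of all sites lie in $A$ and have $|r_j(u)|\ge c_1\rho$, with $c_1>0$ independent of $\tau$.

*The response is large at most sites.* For $r_j=r_j(u)\ne0$, run a second trajectory with the same clocks and an extra update of $j$ at time $u$. Write the difference of the two trajectories as $r_jd^j$. Let $E_u$ denote expectation given the past at $u$. Gronwall's inequality gives $E_u|d^j|^2\le C_\tau$, and
$$\frac{d}{du'}E_ud^j=\mathcal L\,E_ud^j+E_u\zeta^j,\qquad\mathcal L=\frac{1_AJ}{2b}-1 .$$
Here $\zeta^j$ is the error made by replacing the secant slopes of $g$ by $1_A/2b$.

Let $S(u')$ be the set of $i$ with $||h_i(u)|-2b|\le\delta$ or $|h_i(u')-h_i(u)|>\delta/2$. It does not depend on $j$. Outside it, the secant slope differs from $1_A/2b$ only if $|r_j(Jd^j)_i|>\delta/2$. Hence
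$$|\zeta^j_i|\le C|(Jd^j)_i|\,1_S(i)+C\delta^{-1}|r_j|(Jd^j)_i^2 .$$
For $T=e^{(t+\tau-u')\mathcal L}$ we have $\sum_j\sum_{i\in S}T_{ji}^2\le C_\tau|S|$. Duhamel's formula and the Cauchy–Schwarz inequality now give
$$\frac1N\sum_{j:\,r_j\ne0}E\big|R_j-(e^{(t+\tau-u)\mathcal L})_{jj}\big|\le C_\tau\big(\sqrt s+\rho/\delta\big)+o(1). \tag{11}$$
The matrix $\mathcal L$ preserves vectors supported on $A$. By Lemma 2(a), for all but $o(N)$ sites $j\in A$ the diagonal entry in (11) is close to
$$\int e^{(t+\tau-u)(x/2b-1)}\,d\nu_{|A|/N}(x).$$
The support of $\nu_{|A|/N}$ extends beyond $2b$. So this integral is at least $2c_2e^{\gamma\tau}$, where $c_2,\gamma>0$ depend only on $\alpha,b,\varepsilon$.

Given $\tau$, choose $s$ and then $\rho_0$ so that (11) is small. Then an expected fraction at least $a_*/4$ of the sites have both $|r_j|\ge c_1\rho$ and $R_j\ge c_2e^{\gamma\tau}$. The right side of (10) is asymptotically at least $\frac14a_*c_1^2c_2^2e^{2\gamma\tau}\rho^2$. For large $\tau$ this contradicts (9). ∎

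### 4.2. $a<b^2/\alpha$

The next result shows that a spectral gap forces the noise structure assumed in [1, 2].

**Proposition 2.** *For any $\theta$, an accessible fixed-point law with $a<a_*$ is a stable RS law.*

*Proof.* Approximate the law $P$ by realizable laws $P_n$, with residuals $\rho_n\to0$. Let $K',K''$ be independent copies of $K$, and put
$$K^\varepsilon=K\cos\varepsilon+K'\sin\varepsilon,\qquad\sigma=\sigma(K),\qquad\sigma^\varepsilon=\sigma(K^\varepsilon).$$
We take $N\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. Constants do not depend on $n$.

*Step 1: $\|\sigma^\varepsilon-\sigma\|=O(\varepsilon+\rho_n)$.* By Gaussian concentration and the Arzelà–Ascoli theorem, along a subsequence $\|\sigma^\varepsilon-\sigma\|$ converges in probability to a continuous function $d(\varepsilon)$ with $d(0)=0$. The Hermite expansion of $\sigma(K)$ shows that $d$ is non-decreasing on $[0,\pi/2]$.

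Choose $a<a_1<a_2<a_*$ and $\delta>0$ with $P(|h|\le2b+\delta)<a_1$. Choose $\gamma>0$ with $2\sqrt{\alpha a_2}+2\gamma<2b$. Take $k$ from Lemma 2(b) and put $s=(a_2-a_1)/k$. For large $n$, the set $A_0=\{i:|h_i|\le2b+\delta\}$ has at most $a_1N$ sites w.h.p.

Select orthonormal vectors $v_1,v_2,\dots$ for as long as possible, subject to two conditions: $v_l\cdot Jv_l>2b-\gamma$, and $v_l$ is supported on a set $A_l$ obtained by adding at most $sN$ sites to $A_{l-1}$. By Lemma 2(b), fewer than $k$ vectors are selected. Let $\Pi$ be the projection on their span. It depends only on $K$. Applying maximality to $v-\Pi v$ gives
$$\langle v,Jv\rangle\le(2b-\gamma)\|v\|^2+C\|v\|\|\Pi v\| \tag{12}$$
for every $v$ supported on $A_0$ and at most $sN$ other sites.

Let $\sigma'=\sigma^\varepsilon$, define $\sigma''$ in the same way from $K''$, and let $h',h''$ be their fields. Given $K$, these two configurations are i.i.d. Concentration therefore gives $\|\Pi(\sigma'-\sigma'')\|\to0$. Their matrices have correlation $\cos^2\varepsilon\le\cos\varepsilon$, so $\|\sigma'-\sigma''\|\ge d(\varepsilon)-o(1)$.

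Put $v=g(h')-g(h'')$. There is $d_0>0$ such that, if $\varepsilon+d(\varepsilon)\le d_0$, at most $sN$ sites have $|h_i'-h_i|>\delta$ or $|h_i''-h_i|>\delta$. Then (12) applies to $v$. Since the slope of $g$ lies in $[0,1/2b]$, we also have
$$2b\|v\|^2\le\langle v,h'-h''\rangle\le\langle v,Jv\rangle+C(\varepsilon+\rho_n)\|v\|+o(1).$$
Together these give $d(\varepsilon)\le C(\varepsilon+\rho_n)$ whenever $\varepsilon+d(\varepsilon)\le d_0$. By continuity of $d$, the bound holds for all small $\varepsilon$ and $\rho_n$.

*Step 2: linear response.* From here on we omit errors that vanish as $N,n\to\infty$. Let $A=\{i:|h_i|<2b\}$ and $D=\sigma^\varepsilon-\sigma$. By step 1,
$$2bD=1_A(JD+\varepsilon K'\sigma)+\omega+O(\varepsilon^2).$$
Here $\|\omega\|=O(\varepsilon)$, and $\omega$ is supported on the sites whose field crosses $\pm2b$. Their fraction vanishes with $\varepsilon$, because $P(|h|=2b)=0$.

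Take a bounded Lipschitz $f$ equal to $1/(2b-x)$ near the support of $\nu_a$. Let $G=f(K_{AA})$, extended by zero. By Lemma 2(a), the matrix $\Xi=1_A-G(2b-J_{AA})$ satisfies $\mathrm{tr}\,\Xi\Xi^T\to0$. Solving for $D$,
$$D=\varepsilon GK'\sigma+\Xi D+B_0\omega+O(\varepsilon^2),$$
where $B_0$ has bounded norm and depends only on $K$.

Let a matrix $B$ and a vector $u$ depend only on $K$, with $|B|,\|u\|\le C$. Given $K$, the vector $v=BK'u$ is centred Gaussian with bounded covariance. Thus $\|\Xi^Tv\|\to0$. The coordinates of $B_0^Tv$ have bounded fourth moments, so Hölder's inequality gives $\langle v,B_0\omega\rangle=o(\varepsilon)$. Finally $\langle v,GK'\sigma\rangle$ concentrates around its conditional mean. We obtain
$$\langle BK'u,D\rangle=\varepsilon\alpha\langle u,\sigma\rangle\,\mathrm{tr}(B^TG)+o(\varepsilon). \tag{13}$$

Put $\chi=a\int f\,d\nu_a$. The semicircle identity gives $\chi=a/(2b-\alpha\chi)$ and $\alpha\chi=b-\sqrt{b^2-\alpha a}<b$. It also gives $\int(x-\alpha\chi)f\,d\nu_a=0$. By Lemma 2(a),
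$$\mathrm{tr}\,G\to\chi,\qquad\frac1N\sum_i\big|((K-\alpha\chi)G)_{ii}\big|\to0 . \tag{14}$$

*Step 3: the noise is Gaussian.* Let $x=K\sigma-\alpha\chi\sigma$, and define $x^\varepsilon$ in the same way. Let $\psi(\xi,x)$ be smooth and bounded with bounded derivatives, acting on each coordinate. We suppress $\xi$ and write $\psi'=\partial_x\psi$.

The matrix $K^\perp=K'\cos\varepsilon-K\sin\varepsilon$ is independent of $K^\varepsilon$. Hence both $\langle\psi(x^\varepsilon),K^\perp\sigma^\varepsilon\rangle$ and $\langle\psi(x),K'\sigma\rangle$ tend to zero. Subtracting and expanding,
$$0=\langle\psi'(x)K'\sigma,\ \varepsilon K'\sigma+(K-\alpha\chi)D\rangle+\langle K'\psi(x),D\rangle-\varepsilon\langle\psi(x),K\sigma\rangle+o(\varepsilon).$$
The Taylor remainder of $\psi$ is at most $C|x_i^\varepsilon-x_i|^{3/2}$, so it contributes $O(\varepsilon^{3/2})$ by Hölder's inequality.

By (13) and (14), the term containing $(K-\alpha\chi)D$ is $o(\varepsilon)$, and the next term equals $\varepsilon\alpha\chi\langle\psi(x),\sigma\rangle+o(\varepsilon)$. Dividing by $\varepsilon$, we find under $P$
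$$E[x\,\psi(\xi,x)]=\alpha q\,E[\partial_x\psi(\xi,x)].$$
By Stein's characterization, $x$ is centred Gaussian with variance $\alpha q$ and independent of $\xi$. So $h=X+\alpha\chi\sigma$ with $H=m+\theta$. The equation $\sigma=g(h)$ is then equivalent to $\sigma=\mathrm{cl}(X/w)$, where $w=2b-\alpha\chi>b$. Also $\chi=a/w$, which completes (4). ∎

*Proof of Theorems 1 and 2(i).* The limit points of $P_t$ form a compact connected set. By Propositions 1 and 2, each one either has $a=a_*$ or is one of at most three stable RS laws, all with $a<a_*$. Since $a$ is continuous on this set, Theorem 1 follows. Under the assumptions of Theorem 2(i) there is no stable RS law. The explicit ranges come from Lemma 4. ∎

*Proof of Theorem 2(ii).* Since $E(J\sigma)^2\le C$, every accessible law has $a<a_*$ when the stimulus has a large enough value $\theta_1$. By Proposition 2, the constant stimulus $\theta_1$ gives $P_t\to P^{\theta_1}$.

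Fix a metric for weak convergence. We claim that there is $\delta>0$ with the following property for all $\theta\in[0,\theta_1]$. If $P_{t_0}$ is within $\delta$ of $P^\theta$, and the stimulus equals $\theta$ from $t_0$ on, then $P_t\to P^\theta$.

Suppose not. Then there are $\theta_n\to\theta$ and trajectories $P_t^{(n)}$, with time counted from $t_0$, such that $P_0^{(n)}\to P^\theta$ but $P_t^{(n)}\not\to P^{\theta_n}$. Their initial energies tend to $-U_\theta(H_\theta)$.

The energy decreases and $m(t)$ is continuous. Lemma 5 therefore forces $m(t)+\theta_n\to H_\theta$ uniformly in $t$, and the total loss of energy tends to zero. By (2) and (3), $\sup_t\rho(t)\to0$ as $n\to\infty$.

Every limit of laws $P^{(n)}_{t_n}$, for arbitrary times $t_n$, is thus an accessible fixed-point law with $m+\theta=H_\theta$. By Proposition 2 it equals $P^\theta$ or has $a\ge a_*$. The latter laws lie at a positive distance from $P^\theta$. By continuity in time, $P_t^{(n)}\to P^\theta$ uniformly in $t$. For large $n$, all limit points of the $n$th trajectory then have $a<a_*$ and $m+\theta_n>0$. They equal $P^{\theta_n}$, a contradiction.

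Now choose $\theta_1>\dots>\theta_l=0$ so that consecutive laws $P^{\theta_j}$ are within $\delta/2$ of each other. Hold each positive value $\theta_j$ until $P_t$ is within $\delta/2$ of $P^{\theta_j}$. Applying the claim at every step gives $P_t\to P^0$. ∎

### 4.3. $a=b^2/\alpha$

It remains to exclude marginal limits in $\mathcal R$ at small loading when $\theta\equiv0$. Let $\varphi_v$ be the centred Gaussian density of variance $v$.

**Proposition 3.** *Let $\theta\equiv0$, and let $P$ be a limit point of $P_t$ with $a=a_*$ and $q>0$. Put $\Delta=E_P[\sigma(h-m\xi)]/2q$. If $f(\xi,h)$ is bounded, and continuous off $|h|=2b$, then*
$$E_Pf-\log E_\xi\!\int e^{f(\xi,h)}\varphi_{\alpha q}\big(h-m\xi-\Delta g(h)\big)\,dh\le a_*\big(\tfrac12-\log2\big)-\frac{\Delta^2}{2\alpha}. \tag{15}$$

*Proof.* Let $\Omega$ be the set of $h\in\mathbb R^N$ with $\|h\|\le C$ for which
$$\|g(h)\|^2,\qquad\langle h-m\xi,g(h)\rangle,\qquad N^{-1}\sum_if(\xi_i,h_i)$$
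are within $\eta$ of their values under $P$. Put
$$F(h)=h-m\xi-Kg(h),\qquad I=\int_\Omega\prod_i\varphi_{\varepsilon^2}(F_i(h))\,dh .$$
Below, $o(1)$ refers to $N\to\infty$, then $t\to\infty$ along the sequence defining $P$, then $\varepsilon\to0$, then $\eta\to0$.

Averaging the integrand over $K$ gives the Gaussian density with covariance $\alpha\|g\|^2+\varepsilon^2+\alpha gg^T/N$, evaluated at $h-m\xi$. On $\Omega$ this is at most
$$e^{N(o(1)-\Delta^2/2\alpha)}\prod_i\varphi_{\alpha q}(h_i-m\xi_i-\Delta g(h_i)).$$
Insert $\exp\sum_if(\xi_i,h_i)$ and integrate over $h$ and $\xi$. With $\ell$ the left side of (15), we get
$$EI\le\exp N\big(-\ell-\Delta^2/2\alpha+o(1)\big). \tag{16}$$

For a lower bound take $h^0=J\sigma(t)$, with unsaturated set $A$. Then $\|F(h^0)\|\to0$ as $N,t\to\infty$. The matrix $L=1-K1_A/2b$ is block triangular, with diagonal blocks $T=1-K_{AA}/2b$ and $1$. Replace $T$ by $(T^2+\eta^2)^{1/2}$ to obtain $L_\eta$. Then $|LL_\eta^{-1}|\le1$ and $|L_\eta^{-1}|\le C/\eta$.

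Substitute $h=h^0+\varepsilon L_\eta^{-1}z$, with $z$ a standard Gaussian vector:
$$I=(\det L_\eta)^{-1}E_z\Big[1_\Omega\exp\tfrac N2\big(\|z\|^2-\|F(h)\|^2/\varepsilon^2\big)\Big].$$
Since $P(|h|=2b)=0$, a vanishing fraction of coordinates cross $\pm2b$ as $\varepsilon\to0$. So with probability at least $1/2$ we have $h\in\Omega$ and $\|F(h)\|/\varepsilon\le\|z\|+o(1)\le2$. By Lemma 2(a),
$$N^{-1}\log\det L_\eta\to a_*\int\log(1-x/2b)\,d\nu_{a_*}=a_*(\tfrac12-\log2).$$
Thus $I\ge\exp N(-a_*(\frac12-\log2)-o(1))$ w.h.p. Comparison with (16) proves (15). ∎

*Proof of Theorem 3.* By Theorem 2(i) we may assume $(\alpha,b)\in\mathcal R$. In this proof, constants depend only on $m_0$.

We have $e(0)=-m(0)^2/6+bq(0)$ and $e(t)\ge-m(t)^2/6-(\sqrt\alpha-b)$. Hence $m(t)^2\ge m_0^2-6\sqrt\alpha$. By continuity, $m(t)\ge m_0/2$ for small $\alpha$. So case (RS) gives $P_t\to P^0$, and we must exclude (M).

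If $\sigma=g(m\xi+Y)$ with $m>0$ and $EY^2\le4\alpha$, then
$$0\le\tfrac32-m\le6E\big[|\xi|;\ m|\xi|<2b+|Y|\big]\le24\sqrt\alpha/m .$$
Every limit point therefore has $m=3/2-O(\sqrt\alpha)$. The same holds for $P^0$, whose parameters we mark with a hat. Indeed $\bar g(\hat m)\le\hat m$ by (7), while $\bar g$ is concave and $\bar g(1/2)>1/2$ for small $\alpha$. Hence $\hat m>1/2$.

Suppose a limit point has $a=a_*$. With its $m,q,\Delta$, put
$$X=m\xi+\sqrt{\alpha q}z,\quad y=\Delta/b,\quad w=b(2-y),\quad\kappa=\Pr(|X|<|w|)/|w|,\quad s=\alpha\kappa/b .$$
At $w=0$, $\kappa$ is defined by continuity. The density of $X$ is at most $1/2m$, so $\kappa\le1/m$.

Apply (15) with $f=-\log(2s)\,1_{|h|<2b}$. The integral equals $1-w\kappa+a_*$. Using $\log x\le x-1$, we get
$$\tfrac12(y-s)^2\le\log s+\tfrac32-2s+\tfrac12s^2=\int_1^s\frac{(u-1)^2}{u}\,du .$$
Thus $s\ge1$ and $|y-s|\le(s-1)^{3/2}$. In particular $b\le\alpha/m\le\alpha$. By Lemma 4, $\alpha/b<3/2$, so $s\le1+O(\sqrt\alpha)$ and $0<w<2b$.

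Let $M(m,q,w)=3E\xi\,\mathrm{cl}(X/w)$ and $Q(m,q,w)=E\,\mathrm{cl}(X/w)^2$. Apply (15) with
$$f=\log(w/2b)\,1_{|h|<2b}+\lambda f_1,\qquad f_1=\xi g(h)\ \text{ or }\ g(h)^2 .$$
The substitution $X=h-\Delta g(h)$ turns the integral into an expectation over $(\xi,X)$. Hoeffding's lemma and optimization over $\lambda$ give
$$|m-M|^2+|q-Q|^2\le Ca_*\big[\tfrac12(1-y^2)-\log(2-y)\big]\le C\alpha(s-1)^3 . \tag{17}$$

Since $q\ge m^2/3$, both $(m,q,w)$ and $(\hat m,\hat q,\hat w)$ lie in $[1,\frac32]\times[\frac13,1]\times(0,2\alpha]$. There the density of $X$ near zero equals $1/2m$ up to Gaussian tails. Direct integration gives
$$\kappa=\frac1m,\qquad Q=1-\frac{2w}{3m},\qquad M=\frac32-\frac{3\alpha q+w^2}{2m^2},$$
up to errors that are exponentially small in $1/\alpha$, together with their first derivatives. So these three functions have bounded derivatives, and $(M,Q)$ contracts in $(m,q)$ by a factor $O(\alpha)$. The hatted parameters satisfy $m=M$, $q=Q$ and $\kappa=\hat\chi$ exactly. By (17),
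$$|\kappa-\hat\chi|\le C|w-\hat w|+C\sqrt\alpha\,(s-1)^{3/2}.$$

Stability means that $\hat s=\alpha\hat\chi/b<1\le s$. Since $\hat w=b(2-\hat s)$, we have $|w-\hat w|=b|y-\hat s|\le2\alpha(s-\hat s)$. Multiplying the last display by $\alpha/b$ yields
$$0<s-\hat s\le C\sqrt\alpha\,(s-\hat s),$$
which is false for small $\alpha$. ∎

## 5. Concluding remarks

For the $Q=\infty$ network at zero temperature, the link between replica symmetry and the noise proposed in [1] holds in a precise form. Whenever the dynamics does not become marginal, the whole memory of a neuron collapses to the single term $\alpha\chi\sigma$, and the RS equations hold with $\lambda_R>0$.

Where the RS equations have no stable solution, one observable is still known exactly: a fraction $b^2/\alpha$ of the neurons is unsaturated, whatever the cue. In the 2-Ising-like region the RS prediction for this fraction is zero.

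Without a stimulus, we have located the transition exactly only for small $\alpha$. The basin of attraction at larger loading and the overlap in the marginal phase remain to be determined. The proofs use the continuity of $g$ and the random order of updates, so they do not cover finite $Q$ or parallel dynamics.

## Appendix

We prove Lemma 1.

*The tree.* At fixed $c$, the marked graph converges locally to the Poisson Galton–Watson tree with root $o$. Influence reaches $o$ from distance $n$ by time $t$ with probability at most $(ct)^n/n!$. So the empirical law converges to the law at $o$.

Call $v$ *equivariant* if $v_i$ is a fixed function of the couplings, the clocks, $\xi$ and $\sigma(0)$, as seen from $i$. We claim that, for equivariant $v$ with $|v_i|\le2$,
$$E(Jv)_o^2\le C\,Ev_o^2+o(1)\qquad(c\to\infty). \tag{A.1}$$
This is a weighted form of the norm bound for factors of i.i.d. processes on trees (see [17]).

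On edges write $J_{ij}=K_{ij}+3\xi_i\xi_j/c$. For a large constant $C_0$, the probability that a vertex has degree above $2c$ or $\sum_jK_{ij}^2>C_0$ is exponentially small in $c$. Deleting the edges at such vertices costs $o(1)$ in (A.1). The signal part then has norm at most $6$.

Reversing the patterns $\mu\ge2$ on a subtree changes the sign of exactly one $K_{ij}$. So the signs are independent and uniform given the $|K_{ij}|$, the clocks, $\xi$ and $\sigma(0)$. Expand $v_i$ in products of signs, with coefficients $v_i(S)$ indexed by finite edge sets. Then
$$Ev_o(Kv)_o=E\sum_j|K_{oj}|\sum_Sv_o(S)\,v_j(S\triangle\{oj\}).$$
Let $\partial S$ be the set of vertices of odd degree in $S$. The set $\{i\}\triangle\partial S$ is finite and non-empty, and it is unchanged by $(i,S)\mapsto(j,S\triangle\{ij\})$. Root the tree at a uniformly chosen point of it. When $i$ is the parent of $j$, use
$$2|K_{ij}v_iv_j|\le C_0^{-1/2}K_{ij}^2v_i^2+C_0^{1/2}v_j^2 .$$
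Each vertex has at most one parent. The mass-transport principle therefore gives $|Ev_o(Kv)_o|\le2\sqrt{C_0}\,Ev_o^2$ for all square-integrable equivariant $v$. Since $K$ is self-adjoint on this space, (A.1) follows.

*Discretization.* Take a smooth $\tilde g$ with values in $[-1,1]$, bounded derivatives, $|\tilde g-g|\le\eta$ and $|\tilde g'|\le1/2b$. Let $B_i^n$ indicate a ring of $i$ in $(n\eta,(n+1)\eta]$, and set
$$\sigma_i^{n+1}=\sigma_i^n+B_i^n\big(\tilde g(h_i^n)-\sigma_i^n\big),\qquad h^n=J\sigma^n+\theta(n\eta)\xi . \tag{A.2}$$
Carry out each update of (A.2) at the time of the ring. The mean-square distance to the true dynamics then grows at a rate bounded by the mean-square difference of the two targets. By Gronwall's inequality, the mean-square errors of states and fields up to time $t$ are at most $C_t\eta+o(1)$. This uses (A.1) on the tree and $|J|\le C$ in the Gaussian network. It therefore suffices to show that (A.2) has the same limit in both models.

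That limit is the single-site process (A.2) with
$$h^n=(m^n+\theta(n\eta))\xi+\phi^n+\alpha\sum_{l<n}R^{nl}\sigma^l,\qquad m^n=3E\xi\sigma^n,\qquad R^{nl}=E\frac{\partial\sigma^n}{\partial\phi^l}. \tag{A.3}$$
Here $\phi$ is centred Gaussian with covariance $\alpha E\sigma^n\sigma^l$, independent of the site variables $\xi,\sigma^0,B$.

*The Gaussian network.* We use state evolution [18]. Suppose $\sigma^n$ is a coordinatewise Lipschitz function of $\phi^0,\dots,\phi^{n-1}$ and of i.i.d. site variables independent of $K$, and let
$$\phi^n=K\sigma^n-\alpha\sum_{l<n}R^{nl}\sigma^l .$$
Then the empirical law of $\phi$ and the site variables converges to the law just described. Take the functions defined by (A.2) and (A.3). By induction on $n$, these iterates differ from those of the network by $o(1)$ in norm.

*The diluted network.* Let $\sigma_j[u]$ be the trajectory (A.2) of $j$ on the subtree of its descendants, with an extra field $u^n$ at $j$. Then
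$$h_o^n=u^n+\theta(n\eta)\xi_o+\sum_{j\sim o}J_{oj}\,\sigma_j^n[J_{oj}\sigma_o].$$
All moments of $\sqrt c\,J_{oj}$ and of the degree divided by $c$ are bounded. By induction on $n$, the suprema over $u$ of the first two derivatives of $\sigma_o^n[u]$ also have moments bounded uniformly in $c$. Hence the sum equals
$$\sum_jJ_{oj}\sigma_j^n[0]+\sum_{l<n}\Big(\sum_jJ_{oj}^2\,\partial_l\sigma_j^n[0]\Big)\sigma_o^l+O(c^{-1/2}),$$
and the same expansion holds for its first derivatives in $u$.

Given the patterns at $o$, the sums over $j$ are compound Poisson. Let $V$ be a function of the dynamics on the subtree of $j$. Signed permutations of the indices $\mu\ge2$ preserve the law of that subtree and leave $V$ unchanged. With $\Sigma_i=\sum_{\mu\ge2}(\xi_i^\mu)^2$, this gives, conditionally on the patterns at $o$,
$$E[K_{oj}V]=0,\qquad cE[K_{oj}^2V]=\frac{9\,\Sigma_o\,E[\Sigma_jV]}{c(p-1)}=\alpha EV+o(1).$$
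The central limit theorem and the law of large numbers now show, by induction on $n$, that $\sigma_o[0]$, its field and its first derivatives converge to those of (A.3). Letting $\eta\to0$ gives the common limit $P_t$.

*Accessibility.* For fixed site variables, $\sigma^n$ is a Lipschitz function of $K$ on $\{|K|\le C\}$, with a constant independent of $N$. Extend it by radial projection, and fix typical site variables along a subsequence. This shows that the laws (A.3) are realizable, so $P_t$ is accessible.

*Positivity of $\rho$.* With probability at least $e^{-t}$ a neuron has not been updated by time $t$. On this event, given $\xi$ and $\sigma(0)$, its field in (A.3) is Gaussian with variance between $\alpha e^{-t}q(0)$ and $\alpha$. The conditional mean is bounded in $L^2$ uniformly in $\eta$, because $E(J\sigma)^2\le C$. So the average conditional variance of $g(h)$ on this event is bounded below uniformly in $\eta$, while $\sigma=\sigma(0)$. Hence $\rho(t)>0$. ∎
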